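# Statistically Efficient Proper Losses for Weakly Supervised Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When weak labels outnumber classes, a proper weak-label loss contains a free term that is invisible in the expected loss but changes the variance of the estimated class probabilities. This paper asks when that term can be chosen so that the loss attains the Cramér–Rao bound at every posterior. We determine all smooth losses with this property, for every left-invertible transition matrix. With two classes, or with a square matrix, any smooth Bayes risk is compatible with efficiency. With $c\ge3$ classes and a generic matrix, $c+1$ weak labels leave $c-1$ free functions of one variable, and $c+2$ weak labels leave only the negative log-likelihood. In general, the likelihood is the only efficient loss unless it factorizes through a subset of the labels, or the rows of the matrix and the all-ones vector lie on a rational normal curve. We also show that every unbiased correction of the cross entropy can be unboundedly inefficient, and that for partial labels no efficient loss is convex in unconstrained logits.

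## 1. Introduction

Classifiers are often trained from annotations that only hint at the true class, such as noisy labels, candidate sets, or answers to yes/no questions. A common model draws these weak labels from the true label through a known transition matrix $T$ (Cid-Sueiro, 2012; van Rooyen & Williamson, 2018). A loss is called $T$-proper if its expectation is minimized at the true class posterior. Forward and backward correction (Patrini et al., 2017) are the standard constructions.

Yoshida et al. (2021) characterized all $T$-proper losses and used the result to design losses that are convex in the logits and bounded from below. Their representation has three ingredients: a convex function $F$ that fixes the Bayes risk, a left inverse $R$ of $T$, and an arbitrary function $\Delta$ with values in the cokernel of $T$. They observed that $\Delta$ has zero expectation, and set it to zero in their constructions. On a finite sample, however, $\Delta$ acts as a control variate. Can it be chosen so that the loss uses all the information in the weak labels?

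Several studies bear on this question. Zhang et al. (2019) analyzed the asymptotic variance of maximum likelihood from weak labels. Bacaicoa-Barber et al. (2021) optimized the left inverse in backward correction. Bacaicoa-Barber & Cid-Sueiro (2025) embedded both corrections in one family and found forward losses to be its best members. In semiparametric regression, Dimitriadis et al. (2020) showed that an efficient vector-valued estimating function need not be the gradient of a loss. We know of no work that identifies which $T$-proper losses are efficient.

**Our contributions.** We give a necessary and sufficient condition on $T$ for the negative log-likelihood to be the only efficient loss (Theorem 8). Under this condition, the likelihood is also the only loss that stays proper when the rows of $T$ are rescaled, even among discontinuous losses. For every other $T$, we describe all efficient losses (Theorem 9). The main step connects efficiency to linear syzygies of a finite point set, which lets us apply a theorem of Green (1984) and Ghezzi (2010).

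We then return to two examples of Yoshida et al. (2021). In their two-annotator example, the softmax cross entropy has unbounded relative variance for every choice of $R$ and $\Delta$ (Theorem 14). In their partial-label example, efficiency is incompatible with convexity in the logits, whatever the link function (Theorem 15).

## 2. Formulation

Section 2.1 fixes notation, Section 2.2 describes weak labels, and Section 2.3 defines efficiency. As in Zhang et al. (2019) and Yoshida et al. (2021), we condition on one instance and suppress it.

### 2.1 Notations

The set $\mathcal Z$ contains $c\ge2$ true labels, and $\mathcal Y$ is a finite set of weak labels. The set of strictly positive distributions on $\mathcal Z$ is $\mathcal P^\circ$. We write $\partial_a$ for a directional derivative, $d$ for the exterior derivative, and $\wedge$ for the exterior product. The point of the projective space $\mathbb P(V)$ represented by $t\in V$ is $[t]$.

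A family of nonzero vectors is *connected* if it cannot be divided into two nonempty parts whose spans meet only at $0$.

### 2.2 Weak Labels and Label Models

The transition matrix has entries $T_{yz}=p(y\mid z)$. We assume that it has a left inverse and no zero row. Under the posterior $q$, the weak label $y$ has probability $t_y(q)=(Tq)_y$.

Because our characterization is recursive, we need a slightly wider setting. A *label model* of dimension $n\ge1$ consists of an open convex subset $\Omega$ of an $n$-dimensional affine space and affine functions $(t_y)_{y\in\mathcal Y}$. These functions are positive on $\Omega$, sum to $1$, and span the $(n+1)$-dimensional space $V$ of affine functions. The *configuration* of the model is the set of distinct points
$$X=\{[1]\}\cup\{[t_y]:y\in\mathcal Y\}\subset\mathbb P(V).$$
For a transition matrix, $\Omega=\mathcal P^\circ$ and $n=c-1$. The $t_y$ are the rows of $T$, and the constant function $1$ is the all-ones vector.

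**Example 1 (Partial labels).** A weak label is a nonempty set $y\subset\mathcal Z$. It contains the true label, and contains each other label independently with probability $\delta\in(0,1)$. Thus
$$t_y(q)=\delta^{|y|-1}(1-\delta)^{c-|y|}\sum_{z\in y}q_z.$$

**Example 2 (Two annotators; Yoshida et al., 2021, Appendix B).** Let $c=3$. One annotator reports whether the class is 1, another reports whether it is 2, and each is consulted half of the time. Thus
$$t=\tfrac12\,(q_1,\;1-q_1,\;q_2,\;1-q_2).$$

### 2.3 Efficient Losses for Weak-Label Learning

A loss is a family of functions $l_y:\Omega\to\mathbb R$. For $f\in\mathbb R^{\mathcal Y}$, write $\mathbb E_pf=\sum_yt_y(p)f_y$. The loss is *proper* for the model if $\mathbb E_p\,l(q)\ge\mathbb E_p\,l(p)$ for all $p,q\in\Omega$. Its negative Bayes risk is $S(p)=-\mathbb E_p\,l(p)$.

Yoshida et al. (2021, Theorem 7) write $T$-proper losses as
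$$l_y(q)=-(R^{\mathsf T}v)_y+F(v)+\Delta_y(q),\qquad v\in\partial F^*(q),\qquad T^{\mathsf T}\Delta(q)=0,\tag{1}$$
where the convex conjugate $F^*$ equals $S$ on the simplex.

We call a loss *smooth* if it is proper, is of class $C^2$, and has $J=\nabla^2S\succ0$ everywhere. The forward and backward corrections of the cross entropy and of the Brier score are smooth. Two smooth $T$-proper losses have the same $S$ exactly when they differ by a change of $\Delta$.

Draw $N$ independent weak labels under $p$. By the implicit function theorem and the delta method, the empirical risk of a smooth loss has a local minimizer $\hat q$ near $p$ such that $\sqrt N(\hat q-p)$ is asymptotically normal. Its covariance is
$$\Sigma=J^{-1}\,\mathbb E_p[\nabla l\,\nabla l^{\mathsf T}]\,J^{-1}.$$
Let $s_y=\nabla\log t_y$ be the score and $I=\mathbb E_p[ss^{\mathsf T}]\succ0$ the Fisher information. The Cramér–Rao bound reads $\Sigma\succeq I^{-1}$.

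**Definition 3.** A loss is *efficient* if it is smooth and $\Sigma(p)=I(p)^{-1}$ for all $p\in\Omega$.

The *likelihood losses*
$$l_y(q)=-\lambda\log t_y(q)+b_y\tag{2}$$
are efficient for all constants $\lambda>0$ and $b_y$. Since the instance is fixed, Definition 3 is a mild requirement. With clean labels, every smooth loss returns the empirical frequencies and is efficient.

## 3. Efficiency as a Form of Properness

In this section, we express efficiency without reference to variances. A *rescaling* of a label model is a model $(w_yt_y)$ with constants $w_y>0$ such that $\sum_yw_yt_y=1$. For a transition matrix, these $w$ are the positive vectors in $\mathbf 1+\operatorname{coker}T$. The *score space* at $q$ is the $n$-dimensional space
$$L_q=\{(\partial_a\log t_y(q))_y: a\in\mathbb R^n\}\subset\mathbb R^{\mathcal Y}.$$

**Theorem 4.** *For a smooth loss $l$, the following are equivalent.*

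1. *The loss is efficient.*
2. *For all $q$ and $a$, the vector $\partial_al(q)$ lies in $L_q$.*
3. *The loss is proper for every rescaling.*
4. *For every positive distribution $\mu$ on $\mathcal Y$, any maximizer in $\Omega$ of $\sum_y\mu_y\log t_y$ minimizes $\sum_y\mu_yl_y$.*

*Conditions 3 and 4 are equivalent for arbitrary losses.*

The proof is in Appendix A.1. The equivalence of Conditions 1 and 2 is the classical optimality of the score among estimating functions (Godambe, 1960).

Condition 3 links efficiency to losses that are proper for a whole set of transition matrices, which Cid-Sueiro (2012) studied. In Example 1, the rescalings are all mechanisms $T_{yz}=\kappa_y1[z\in y]$ with $\kappa_y>0$. These are the coarsening-at-random mechanisms (Heitjan & Rubin, 1991) of full support, known also as proper partial labels (Wu et al., 2023).

## 4. Characterization of Efficient Losses

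Section 4.1 gives two constructions of efficient losses. Section 4.2 shows that the likelihood is unique when neither applies, and Section 4.3 treats all models.

### 4.1 Two Factorizations of the Likelihood

For a nonempty $G\subset\mathcal Y$, put
$$t_G=\sum_{y\in G}t_y,\qquad V_G=\operatorname{span}\{t_y:y\in G\},\qquad V_G'=\operatorname{span}\big(\{1\}\cup\{t_y:y\notin G\}\big).$$
Both spaces contain $t_G$, and together they span $V$. Hence $\dim V_G+\dim V'_G\ge n+2$.

**Definition 5.** The set $G$ is a *cut* if $\dim V_G+\dim V_G'=n+2$ and both dimensions are at least 2. The cut is *tight* if at least one of the two spanning families above is connected.

The name follows Barndorff-Nielsen (1978). Given a cut, choose a basis $t_G,\,t_Gx_1,\,t_Gx_2,\dots$ of $V_G$ and a basis $1,u_1,u_2,\dots$ of $V_G'$. Then $(x,u)$ are coordinates on $\Omega$, and $t_y=t_G(u)\,\tau_y(x)$ for $y\in G$.

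This yields two label models of smaller dimension. The *conditional model* is $(\tau_y)_{y\in G}$ on $x(\Omega)$. The *coarse model*, on $u(\Omega)$, merges $G$ into a single label. Losses $l^1$ and $l^2$ for these two models combine into
$$l_y=\begin{cases}l^1_y(x)+l^2_G(u),&y\in G,\\ l^2_y(u),&y\notin G.\end{cases}\tag{3}$$

**Definition 6.** A label model is *polynomial* if there is an affine injection $q\mapsto P_q$ into the real monic polynomials of degree $n$ such that every nonconstant $t_y$ has the form $t_y(q)=\kappa_yP_q(\theta_y)$, with real constants $\kappa_y$ and $\theta_y$.

Equivalently, $X$ lies on a real *rational normal curve*. This is the closure of a curve $\theta\mapsto[v_0+\theta v_1+\dots+\theta^nv_n]$, where the $v_i$ form a basis of $V$. Every model with $n=1$ is polynomial, with $P_q(\theta)=\theta-q$.

We will see that $P_q$ has simple real roots $r_1(q)<\dots<r_n(q)$. Fix $q_0\in\Omega$ and consider
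$$l_y(q)=b_y+\sum_{i=1}^n\int_{r_i(q_0)}^{r_i(q)}\frac{\phi_i(r)}{\theta_y-r}\,dr,\tag{4}$$
with $l_y=b_y$ when $t_y$ is constant. For $n=1$, this has the form of the integral representation of binary proper losses (Schervish, 1989). Taking every $\phi_i\equiv\lambda$ recovers (2).

**Proposition 7.** *For any cut, the loss (3) is efficient if $l^1$ and $l^2$ are. For any polynomial model, the loss (4) is efficient if each $\phi_i$ is positive and $C^1$ on the interval $r_i(\Omega)$.*

Appendix A.2 gives the proof.

### 4.2 Uniqueness of the Likelihood

We call a label model *rigid* if it has no cut and is not polynomial. Our first main theorem is proved in Appendix A.3.

**Theorem 8.** *For any label model, the following are equivalent.*

1. *The model is rigid.*
2. *Every efficient loss has the form (2) with $\lambda>0$.*
3. *Every loss that is proper for all rescalings has the form (2) with $\lambda\ge0$. No regularity is assumed here.*

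We compare this with earlier results. The classical characterizations of the logarithmic score (Savage, 1971; Bernardo, 1979) assume locality, meaning that $l_y$ depends only on $t_y(q)$. In Theorem 8, locality is a conclusion.

Our proof starts from the symmetry of second derivatives, as do the characterizations based on Osband's principle (Fissler & Ziegel, 2016) and the efficiency gap of Dimitriadis et al. (2020). Those works solve the resulting equations for particular functionals, such as pairs of quantiles. We solve them for every $T$, by recognizing a pointwise solution as a Koszul cycle of the configuration $X$.

### 4.3 All Efficient Losses

We always have $|X|\ge n+2$. If equality holds, we define the *reduced model* by discarding the constant $t_y$, merging proportional ones, and normalizing. It has $n+1$ labels, and we write $\bar y$ for the merged label that contains $y$.

**Theorem 9.** *The efficient losses of a label model are as follows.*

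1. *If $|X|=n+2$, they are the losses $l_y=h_{\bar y}+b_y$, where $h$ is any smooth loss for the reduced model. For discarded labels, $l_y=b_y$.*
2. *If $|X|\ge n+3$ and there is a cut, then there is a tight cut. For any tight cut, they are exactly the losses (3) with $l^1$ and $l^2$ efficient.*
3. *If $|X|\ge n+3$ and the model is polynomial, they are exactly the losses (4) with positive $C^1$ functions $\phi_i$.*
4. *In all other cases, they are the losses (2) with $\lambda>0$.*

The proof is in Appendix A.4. Case 2 lowers the dimension, so the recursion terminates. It parallels the decomposition of a matroid along 2-separations (Cunningham & Edmonds, 1980).

For generic matrices, the answer depends only on the number of weak labels (Appendix A.5).

**Corollary 10.** *Let $c\ge3$. For Lebesgue-almost every transition matrix with $m$ rows, the efficient losses are those in the following table.*

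| Weak labels | Efficient losses | Freedom beyond additive constants |
|---|---|---|
| $m=c$ | all smooth losses | one function of $c-1$ variables |
| $m=c+1$ | Eq. (4) | $c-1$ functions of one variable |
| $m\ge c+2$ | Eq. (2) | one number |

For structured matrices there is a quick test: *if $n\ge2$ and no nonzero quadratic form vanishes on $X$, then the model is rigid.* Indeed, a cut places $X$ in two hyperplanes. A rational normal curve lies on the quadric $z_0z_2=z_1^2$, in the coordinates of its defining basis.

**Example 11 (Partial labels).** Let $c\ge3$ in Example 1. The configuration contains all the vectors $e_z$ and $e_z+e_{z'}$, and a quadratic form that vanishes on these is zero. The model is therefore rigid. Up to scale and constants, the only efficient loss is $-\log\sum_{z\in y}q_z$. In particular, the forward-corrected Brier score is not efficient. Moreover, a bounded loss that is proper under all coarsening-at-random mechanisms must be independent of $q$. ∎

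**Example 12 (One-versus-rest annotators).** In Example 2, the first annotator's labels form a tight cut. Both smaller models fall under Case 1. A loss is thus efficient exactly when it scores annotator $i$ by some smooth binary loss in $q_i$.

Now add a third annotator for class 3. Then $X$ has three points on each of three lines, and a conic through $X$ would have to contain all three lines. The model becomes rigid. ∎

## 5. Efficiency versus Other Requirements

We now examine whether efficiency can be combined with a prescribed Bayes risk (Section 5.1) or with convexity (Section 5.2).

### 5.1 A Bayes Risk May Not Admit an Efficient Loss

Let $\rho(p)\ge1$ be the largest eigenvalue of $I^{1/2}\Sigma I^{1/2}$. It is the factor by which the sample must grow for the loss to match maximum likelihood in the worst direction.

**Proposition 13.** *Let $S$ be the negative Bayes risk of a smooth loss. Exactly one of the following holds.*

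1. *Some efficient loss has negative Bayes risk $S$.*
2. *There are a compact $C\subset\Omega$ and an $\varepsilon>0$ such that $\max_C\rho\ge1+\varepsilon$ for every smooth loss with negative Bayes risk $S$.*

*The first alternative always holds if $n=1$. For a rigid model, it holds exactly when $S-\lambda\sum_yt_y\log t_y$ is affine for some $\lambda>0$.*

Appendix A.6 contains the proof. In binary classification, then, a suitable $\Delta$ in (1) makes any smooth loss efficient. For a rigid $T$, this is possible for essentially one $F$.

The gap in the second alternative can be unbounded, as we prove in Appendix A.7.

**Theorem 14.** *In Example 2, take any smooth loss with $S(q)=\sum_zq_z\log q_z$, that is, the softmax cross entropy with any $R$ and any $C^2$ function $\Delta$. Put $v_i=\log(q_i/q_3)$. For every $M\ge\log6$,*
$$\max_{v\in[0,M]^2}\rho\;\ge\;1+\frac{(M-\log6)^2}{8\pi^2}.$$

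In the same example, scoring each annotator by the binary cross entropy gives $\rho\equiv1$.

### 5.2 An Efficient Loss May Not Be Convex in the Logits

The cross entropy with generalized logit squeezing (Yoshida et al., 2021) is a finite convex function of $c-1$ unconstrained logits. For partial labels, no loss with this property is efficient (Appendix A.8).

**Theorem 15.** *Consider Example 1 with $c\ge3$. There are no continuous link $\varphi:\mathcal P^\circ\to\mathbb R^{c-1}$ and convex functions $g_y:\mathbb R^{c-1}\to\mathbb R$ such that the loss $l_y=g_y\circ\varphi$ is efficient.*

Finiteness on the whole space matters here, since the negative log-likelihood is convex in $q$ on the simplex itself.

## 6. Conclusion

We have determined the efficient proper losses for every left-invertible transition matrix. In binary problems, the cokernel term of the dual representation can always restore efficiency. In multiclass problems, two extra weak labels generically leave only the likelihood, and the exceptions are exactly the models with a cut and the polynomial models. Insisting on a given Bayes risk, or on convexity in the logits, can therefore cost data.

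Our results concern interior posteriors at a fixed instance. We have not determined how nearly efficient a convex loss can be in the setting of Theorem 15.

## References

- Bacaicoa-Barber, D. and Cid-Sueiro, J. A unified view of forward and backward losses for learning from weak labels. *Machine Learning*, 2025.
- Bacaicoa-Barber, D., Perello-Nieto, M., Santos-Rodríguez, R., and Cid-Sueiro, J. On the selection of loss functions under known weak label models. *ICANN*, 2021.
- Barndorff-Nielsen, O. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
- Bernardo, J. M. Expected information as expected utility. *Annals of Statistics*, 1979.
- Cid-Sueiro, J. Proper losses for learning from partial labels. *NeurIPS*, 2012.
- Cunningham, W. H. and Edmonds, J. A combinatorial decomposition theory. *Canadian Journal of Mathematics*, 1980.
- Dimitriadis, T., Fissler, T., and Ziegel, J. The efficiency gap. arXiv:2010.14146, 2020.
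- Fissler, T. and Ziegel, J. Higher order elicitability and Osband's principle. *Annals of Statistics*, 2016.
- Ghezzi, L. A generalization of the Strong Castelnuovo Lemma. *Journal of Algebra*, 2010. arXiv:0811.3655.
- Godambe, V. P. An optimum property of regular maximum likelihood estimation. *Annals of Mathematical Statistics*, 1960.
- Green, M. Koszul cohomology and the geometry of projective varieties. *Journal of Differential Geometry*, 1984.
- Harris, J. *Algebraic Geometry: A First Course*. Springer, 1992.
- Heitjan, D. F. and Rubin, D. B. Ignorability and coarse data. *Annals of Statistics*, 1991.
- Patrini, G., Rozza, A., Menon, A. K., Nock, R., and Qu, L. Making deep neural networks robust to label noise: A loss correction approach. *CVPR*, 2017.
- Savage, L. J. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- Schervish, M. J. A general method for comparing probability assessors. *Annals of Statistics*, 1989.
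- van Rooyen, B. and Williamson, R. C. A theory of learning with corrupted labels. *JMLR*, 2018.
- Wu, Z., Lv, J., and Sugiyama, M. Learning with proper partial labels. *Neural Computation*, 2023.
- Yoshida, S. M., Takenouchi, T., and Sugiyama, M. Lower-bounded proper losses for weakly supervised classification. *ICML*, 2021.
- Zhang, Y., Charoenphakdee, N., and Sugiyama, M. Learning from indirect observations. arXiv:1910.04394, 2019.

## Appendix A. Proofs Omitted in Main Text

Throughout, we put
$$W=\Big\{w\in\mathbb R^{\mathcal Y}:\sum_yw_yt_y\text{ is constant}\Big\}.$$
The rescalings span $W$, because they include $\mathbf 1$ and every $\mathbf 1+k$ with $\sum_yk_yt_y=0$ and $k$ small. Also, $\mathbb E_q[w\,\partial_a\log t]=\partial_a\sum_yw_yt_y$. Hence $W$ is the orthogonal complement of $L_q$ for the inner product $\mathbb E_q[fg]$. In particular, elements of $L_q$ have mean zero.

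### A.1 Theorem 4

A proper $C^2$ loss satisfies the first-order condition
$$\sum_yt_y\,dl_y=0.\tag{5}$$
Conversely, suppose that a $C^2$ loss satisfies (5). Then $dS=-\sum_yl_y\,dt_y$. Differentiating this identity and (5) gives
$$J(a,b)=-\mathbb E_q[\partial_al\;\partial_b\log t]=\mathbb E_q[\nabla^2l(a,b)].\tag{6}$$
Since the $t_y$ are affine, we have $\mathbb E_p\,l(q)=-S(q)-dS_q(p-q)$. Thus $\mathbb E_p\,l(q)-\mathbb E_p\,l(p)$ is the Bregman divergence of $S$. It follows that a $C^2$ loss is smooth exactly when (5) holds and $J\succ0$.

**1 ⇔ 2.** Put $e_y=\nabla l_y+JI^{-1}s_y$. By (6), $\mathbb E_q[es^{\mathsf T}]=0$. The components of $e$ are therefore the projections of the partial derivatives of $l$ onto $L_q^\perp$, and
$$\Sigma=I^{-1}+J^{-1}\,\mathbb E_q[ee^{\mathsf T}]\,J^{-1}.\tag{7}$$
Both conditions say that $e\equiv0$.

**2 ⇒ 3.** A rescaled model has the same scores as the original one. Since $\nabla l=-JI^{-1}s$, condition (5) holds for it. By (6), its Hessian is $J_w=JI^{-1}I_w$, where $I_w\succ0$ is its Fisher information. This matrix is symmetric, nonsingular, and continuous in $w$. The rescalings form a convex set and $J_{\mathbf 1}\succ0$, so $J_w\succ0$ for all of them.

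**3 ⇒ 2.** Applying (5) to each rescaling shows that $\partial_al(q)$ is orthogonal to $W$.

**3 ⇔ 4.** A point $p\in\Omega$ maximizes the concave function $\sum_y\mu_y\log t_y$ exactly when $\sum_y(\mu_y/t_y(p))\,dt_y=0$. This says that $w_y=\mu_y/t_y(p)$ is a rescaling. Both conditions thus require that $p$ minimize $\sum_yw_yt_y(p)\,l_y(\cdot)$, for every $p$ and every rescaling $w$. ∎

We will use the following consequence in non-affine coordinates, where the middle expression in (6) remains valid.

**(★)** *A $C^2$ loss is efficient if and only if all its directional derivatives lie in $L_q$ and the form $-\mathbb E_q[\partial_al\,\partial_b\log t]$ is positive definite, for every $q$.*

### A.2 Proposition 7

**Cuts.** The functions $1,u_j,t_Gx_i$ form a basis of $V$, and $t_G$ is a positive affine function of $u$. Hence $(x,u)$ are coordinates. The level sets of $x$ and of $u$ are intersections of $\Omega$ with affine subspaces, so they are connected. The images $x(\Omega)$ and $u(\Omega)$ are open and convex, because $x$ is linear-fractional and $u$ is affine.

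Let $L^1$ be spanned by the vectors $\partial_{x_i}\log t$, and $L^2$ by the vectors $\partial_{u_j}\log t$.

- The space $L^1$ is the score space of the conditional model, extended by zero outside $G$. It depends only on $x$, and its elements have conditional mean zero on $G$.
- The space $L^2$ is the score space of the coarse model, viewed as functions that are constant on $G$. It depends only on $u$.

Thus $L_q=L^1\oplus L^2$ is an orthogonal sum. If $l^1$ and $l^2$ are efficient, the loss (3) satisfies $\partial_xl\in L^1$ and $\partial_ul\in L^2$. By (6),
$$J=\operatorname{diag}(t_GJ^1,\,J^2),\tag{8}$$
where $J^1$ and $J^2$ belong to $l^1$ and $l^2$. Now (★) applies.

**Polynomial models.** Sums in this paragraph run over labels with nonconstant $t_y$. The sum $\sum_y\kappa_yP_q(\theta_y)$ is independent of $q$, and the differences $P_q-P_{q'}$ span the polynomials of degree less than $n$. Hence
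$$\sum_y\kappa_yQ(\theta_y)=0\qquad\text{whenever }\deg Q<n.$$
The sign of $P_q(\theta_y)$ equals that of $\kappa_y$. If these signs changed fewer than $n$ times along the ordered nodes $\theta_y$, some $Q$ of degree less than $n$ would have the same signs, and the sum would be positive. So there are $n$ fixed gaps between consecutive nodes, each containing one simple root of every $P_q$.

The roots are therefore coordinates on $\Omega$. For $r$ in the $i$th gap, the level set $\{r_i=r\}=\{q:P_q(r)=0\}$ is convex.

Put $f_i(y)=1/(\theta_y-r_i)$, with $f_i(y)=0$ if $t_y$ is constant. Then $\partial_{r_i}\log t=-f_i$, so the $f_i$ form a basis of $L_q$. For $i\ne j$,
$$f_if_j=\frac{f_i-f_j}{r_i-r_j}\in L_q.\tag{9}$$
In particular, $\mathbb E_q[f_if_j]=0$. The loss (4) has $\partial_{r_i}l=\phi_if_i$, and so $J=\operatorname{diag}(\phi_i\,\mathbb E_q[f_i^2])$. Again (★) applies. ∎

### A.3 Theorem 8

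Condition 3 implies Condition 2 by Theorem 4.

Condition 2 implies Condition 1 by Proposition 7. Given a cut, take $l^1$ and $l^2$ to be likelihood losses with different values of $\lambda$. In a polynomial model, take $\phi_1$ nonconstant. Neither loss has the form (2).

It remains to prove that Condition 1 implies Condition 3. We will use a simple fact repeatedly. If every member of a connected family is an eigenvector of a linear map, then all have the same eigenvalue, because distinct eigenspaces are independent.

**Lemma 16.** *The family consisting of $1$ and the $t_y$ is connected. Hence $|X|\ge n+2$. If $|X|=n+2$ and $n\ge2$, there is a cut.*

*Proof.* Suppose that $V=V'\oplus V''$, that every member lies in one summand, and that $1\in V'$. The sum of those $t_y$ that lie in $V''$ is the $V''$-component of $1$, which is zero. By positivity, there are none. This proves connectedness, and in particular $X$ cannot be a basis.

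For the last claim, separate two points of $X$ from the other $n$. The spans have dimensions $2$ and at most $n$, and these sum to at least $n+2$. The part that does not contain $1$ is therefore a cut. ∎

Fix $q\in\Omega$, and identify each covector at $q$ with the affine function that vanishes at $q$ and has that differential. Consider the following equations for covectors $(\gamma_y)$:
$$\sum_yw_yt_y(q)\,\gamma_y=0,\qquad\sum_yw_y\,\gamma_y\wedge dt_y=0\qquad\text{for all }w\in W.\tag{10}$$
For an efficient loss, $\gamma_y=dl_y(q)$ solves them. The first equation is Condition 2 of Theorem 4, and the second is its exterior derivative.

**Lemma 17.** *If $\gamma$ solves (10), there is a linear map $B:V\to\Lambda^2V$ with $B1=0$ and $Bt_y=\gamma_y\wedge t_y$ for all $y$.*

*Proof.* Under our identification, $t_y=t_y(q)\cdot1+dt_y$. Hence (10) gives $\sum_yw_y\,\gamma_y\wedge t_y=0$ for all $w\in W$. Every linear relation among the $t_y$ lies in $W$, so $B$ is well defined. Taking $w=\mathbf 1$ gives $B1=0$. ∎

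Thus $Bt\wedge t=0$ at every point of $X$. The next theorem controls such maps. It is due to Green (1984, 3.c.6) for points in general position. The extension to arbitrary points was conjectured by Cavaliere, Rossi and Valla, and proved by Ghezzi (2010, Conjecture 1.1 and Theorem 1.3).

**Theorem 18 (Strong Castelnuovo Lemma).** *Let $n\ge2$, and let $X$ be a finite set of distinct points spanning $\mathbb P^n_{\mathbb C}$. Let $A$ be its homogeneous coordinate ring, regarded as a module over $\mathbb C[z_0,\dots,z_n]$. Then $\operatorname{Tor}_{n-1}(A,\mathbb C)_n\ne0$ if and only if $X$ lies on a rational normal curve or in a union of linear subspaces $\mathbb P^k\cup\mathbb P^{n-k}$ with $0<k<n$.*

With $V$ complexified, this Tor group is the middle homology of the Koszul complex
$$\Lambda^nV^*\longrightarrow\Lambda^{n-1}V^*\otimes V^*\longrightarrow\Lambda^{n-2}V^*\otimes A_2.$$
A volume form identifies $\Lambda^{n+1-j}V^*$ with $\Lambda^jV$. Up to sign, the two maps then become
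$$\beta\mapsto(t\mapsto\beta\wedge t),\qquad B\mapsto(t\mapsto Bt\wedge t)|_X.$$
Consequently, if neither geometric alternative holds, every linear $B$ with $Bt\wedge t=0$ on $X$ has the form $Bt=\beta\wedge t$.

To pass from complex to real curves, we use two classical facts. Points of a rational normal curve are in general position, and $n+3$ points in general position lie on exactly one such curve (Harris, 1992, Theorem 1.18).

**Lemma 19.** *If $|X|\ge n+3$ and $X$ lies on a complex rational normal curve, the model is polynomial.*

*Proof.* Parameterize the curve by $\nu(\theta)=[\sum_i\theta^iv_i]$, with $v_n=1$ and $\nu(0),\nu(1)\in X$. The curve $\bar\nu(\theta)=[\sum_i\theta^i\bar v_i]$ also contains the real set $X$, so it has the same image. The two parameterizations differ by a Möbius map that fixes $0,1,\infty$, and hence they coincide.

The linear map $v_i\mapsto\bar v_i$ therefore has every point of $X$ as an eigenvector. It is scalar by Lemma 16, and it fixes $v_n$. So the $v_i$ are real. Since $\nu$ is injective and commutes with conjugation, real points have real parameters. Now take $P_q(\theta)=\sum_iv_i(q)\theta^i$. ∎

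**Lemma 20.** *In a rigid model, the solutions of (10) are exactly the multiples of $(d\log t_y)_y$.*

*Proof.* These multiples clearly solve (10). For the converse, rigidity implies $n\ge2$, and then $|X|\ge n+3$ by Lemma 16. Lemma 19 excludes the first alternative of Theorem 18.

The second alternative would divide $X$ into two nonempty parts with spans of dimensions at most $k+1$ and $n-k+1$. These dimensions sum to at least $n+2$, so both bounds would be attained, giving a cut. This alternative is excluded too.

The map of Lemma 17 thus has the form $Bt=\beta\wedge t$. Since $B1=0$ and $B$ is real, $\beta$ is a real constant function. The identity $(\gamma_y-\beta)\wedge t_y=0$ makes $\gamma_y-\beta$ a multiple of $t_y$. Evaluating at $q$ identifies the multiple, and we obtain
$$\gamma_y=\beta\,\big(1-t_y/t_y(q)\big)=-\beta\,d\log t_y.\qquad∎$$

**Proof that Condition 1 implies Condition 3.** Let the model be rigid, and let $l$ be proper for all rescalings.

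*Step 1: local integrability.* For a rescaling $w$, define
$$a_w(q)=\sum_yw_yl_y(q)\,t_y\in V,\qquad H_w(p)=\sum_yw_yl_y(p)\,t_y(p).$$
Properness says that $H_w$ is the pointwise minimum of the affine functions $a_w(q)$, and that $a_w(q)$ touches it at $q$. So $H_w$ is finite and concave, and hence locally Lipschitz. It follows that $a_w(q)$ is locally bounded in $q$, and that it is the tangent of $H_w$ at almost every $q$.

We claim that the $a_w(q)$ determine $l(q)$. Suppose that $\sum_yw_y\zeta_yt_y=0$ for all $w\in W$. Then $t_y\mapsto\zeta_yt_y$ extends to a linear map on $V$ that kills $1$, and Lemma 16 gives $\zeta=0$. Therefore $l(q)$ is a fixed linear function of finitely many $a_w(q)$. In particular, $l$ is locally bounded and measurable.

*Step 2: the differential equations.* We now differentiate in the sense of distributions. By Step 1, $dH_w=\sum_yw_yl_y\,dt_y$. Comparing this with the product rule for $H_w$ gives $\sum_yw_yt_y\,dl_y=0$. Applying $d$ shows that $\gamma=dl$ satisfies both equations in (10).

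Write (10) as $\Gamma(q)\gamma=0$, where the matrix $\Gamma$ is affine in $q$. By Lemma 20, its kernel is spanned by the stacked score vector $s=s(q)$. The matrix $D=\Gamma^{\mathsf T}\Gamma+ss^{\mathsf T}$ is therefore invertible and $C^\infty$, with $Ds=|s|^2s$. From $D\gamma=s\,(s^{\mathsf T}\gamma)$ we obtain $\gamma=s\,(s^{\mathsf T}\gamma)/|s|^2$. That is,
$$dl_y=-\lambda\,d\log t_y$$
for a single distribution $\lambda$.

Applying $d$ gives $d\lambda\wedge dt_y=0$ for all $y$. The $dt_y$ span the cotangent space, whose dimension is $n\ge2$. Hence $d\lambda=0$, so $\lambda$ is constant and (2) holds almost everywhere.

*Step 3: removing the null set.* Each $H_w$ is continuous and agrees almost everywhere with a $C^\infty$ function, so it is $C^\infty$. Its supporting affine function is then unique at every point and varies continuously. By Step 1, $l$ is continuous, and (2) holds everywhere. Finally, $\nabla^2H_{\mathbf 1}=-\lambda I$, so concavity gives $\lambda\ge0$. ∎

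### A.4 Theorem 9

Case 4 is Theorem 8. In Cases 2 and 3, Proposition 7 gives sufficiency.

**Case 1.** The nonconstant $t_y$ fall into $n+1$ proportionality classes and sum to a constant $\kappa>0$. Their span contains $1$, and so it is $V$. The reduced model is therefore a label model with $n+1$ labels. By a dimension count, its score space consists of all mean-zero functions.

The space $L_q$ consists of these functions, pulled back by $y\mapsto\bar y$ and set to zero on discarded labels. Hence all derivatives of $l$ lie in $L_q$ exactly when $l$ has the stated form with $h$ satisfying (5). In that case $J$ is $\kappa$ times the corresponding form for $h$, and (★) gives the claim.

**Case 2: existence of a tight cut.** Take any cut. Split each of its two spanning families into connected components whose spans are independent. If all components have rank one, then $|X|\le\dim V_G+\dim V_G'=n+2$, a contradiction.

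So some component has rank at least 2. Keep it, and move the rest of its family to the other side. The sum of the two dimensions does not increase, and both remain at least 2. The side that does not contain the member $1$ is a tight cut.

**Case 2: necessity.** Let $G$ be tight and $l$ efficient. Fix $q$, put $\gamma_y=dl_y(q)$, and take $B$ from Lemma 17. For $f\in V^*$, define the contraction $\iota_f(\gamma\wedge t)=f(\gamma)\,t-f(t)\,\gamma$.

First suppose that $(t_y)_{y\in G}$ is connected. If $f$ vanishes on $V_G$, then $\iota_fBt_y=f(\gamma_y)\,t_y$ for $y\in G$. These eigenvalues must agree. Since $f$ is arbitrary, $\gamma_y-\gamma_{y'}\in V_G$ for $y,y'\in G$.

An element of $V_G$ is $t_G(u)$ times a function of $x$. If it vanishes at $q$, so do its $u$-derivatives. Thus $\partial_ul(q)$ is constant on $G$. Its $L^1$-component is then constant on $G$ with conditional mean zero, so it vanishes. Hence $\partial_ul\in L^2$.

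Now suppose instead that the other family is connected. If $f$ vanishes on $V_G'$, the same argument and $B1=0$ give $f(\gamma_y)=0$ for $y\notin G$. So $\gamma_y\in V_G'$ for these $y$, and $\partial_xl(q)$ vanishes outside $G$. Its $L^2$-component vanishes outside $G$, is constant on $G$, and has mean zero, so it is zero. Hence $\partial_xl\in L^1$.

By (6) and the symmetry of $J$,
$$\partial_ul\in L^2\iff J(\partial_u,\partial_x)=0\iff\partial_xl\in L^1.$$
Both inclusions therefore hold everywhere, whichever family is connected.

Since $L^1$ does not depend on $u$, and $L^2$ does not depend on $x$, every mixed derivative $\partial_u\partial_xl$ lies in $L^1\cap L^2=\{0\}$. The level sets of $x$ are connected, so $\sum_i\partial_{x_i}l_y\,dx_i$ is a closed form on the convex set $x(\Omega)$. Let $l^1_y$ be a primitive, with $l^1_y=0$ for $y\notin G$.

The level sets of $u$ are connected too, so $l-l^1$ is a function of $u$. Its components in $G$ differ by constants, which we absorb into $l^1$. This proves (3). The derivatives of $l^1$ and $l^2$ lie in their score spaces, and both losses are efficient by (8) and (★).

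**Case 3: necessity.** Let $l$ be efficient, and write $\partial_{r_j}l=\sum_iA_{ji}f_i$ with $C^1$ coefficients. Since $W=L_q^\perp$, the second equation in (10) says that
$$f_k\,\partial_{r_j}l-f_j\,\partial_{r_k}l\in L_q.$$
For $j\ne k$, (9) reduces this to $A_{jk}f_k^2-A_{kj}f_j^2\in L_q$. So for suitable numbers $\alpha_i$, the rational function
$$\frac{A_{jk}}{(\theta-r_k)^2}-\frac{A_{kj}}{(\theta-r_j)^2}-\sum_i\frac{\alpha_i}{\theta-r_i}$$
vanishes at all the nodes. There are $|X|-1\ge n+2$ distinct nodes. Over the common denominator of degree $n+2$, the numerator has degree at most $n+1$. The function is therefore zero, and $A_{jk}=0$.

Thus $\partial_{r_j}l=\phi_jf_j$ with $\phi_j=A_{jj}$. Equality of mixed derivatives gives $(\partial_{r_k}\phi_j)f_j=(\partial_{r_j}\phi_k)f_k$. Since the $f_i$ are independent, $\partial_{r_k}\phi_j=0$ for $k\ne j$. The level sets of $r_j$ are connected, so $\phi_j$ is a function of $r_j$. It is positive because $J\succ0$. Integration gives (4). ∎

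### A.5 Corollary 10

For almost every $T$, all entries are positive and any $c$ of the $m+1$ vectors $1,t_y$ are independent. Then $X$ consists of $m+1$ points in general position.

If $m=c$, Case 1 of Theorem 9 applies. If $m=c+1$, the $n+3$ points lie on a rational normal curve, and Case 3 applies by Lemma 19.

Let $m\ge c+2$. Each side of a cut spans a proper subspace, so by general position it would consist of independent vectors. This would force $|X|=n+2$, and hence there is no cut.

Next, $[1]$ and the first $n+2$ rows determine a unique rational normal curve, which is a null subset of $\mathbb P^n$. By Fubini's theorem, the tuples $([t_y])_y$ of polynomial models form a null subset of $(\mathbb P^n)^m$.

Finally, the map $T\mapsto([t_y])_y$ is a submersion. Indeed, the rows span $V$, so any variation of the rows can be made to sum to zero by adding to each a multiple of the corresponding row. Preimages of null sets under a submersion are null, so almost every $T$ is rigid. ∎

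### A.6 Proposition 13

By (6), $J$ is $C^1$. Let $\omega_y$ be the 1-form with coefficient vector $-JI^{-1}s_y$. It depends only on $S$ and the model.

Suppose that every $\omega_y$ is closed, which is automatic for $n=1$. By (6) and (★), the primitives form an efficient loss with Hessian $J$. Its negative Bayes risk differs from $S$ by an affine function. The $t_y$ span $V$, so adding suitable constants $b_y$ removes this difference.

Otherwise, $\oint_C\omega_y\ne0$ for some label $y$ and some smooth loop $C$. Any smooth loss with negative Bayes risk $S$ has $e_y=dl_y-\omega_y$, and therefore $\oint_Ce_y=-\oint_C\omega_y$. So $\max_C|e_y|$ has a positive lower bound that does not depend on the loss. By (7),
$$\Sigma-I^{-1}\succeq t_y\,J^{-1}e_ye_y^{\mathsf T}J^{-1}.$$
The quantities $t_y$, $I$ and $J$ are continuous and do not depend on the loss. The second alternative follows.

The statement about rigid models follows from Theorem 8. ∎

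### A.7 Theorem 14

Use the coordinates $(q_1,q_2)$, and put $\sigma_i=\sqrt{q_i(1-q_i)}$. Then
$$I=\operatorname{diag}\Big(\frac1{2\sigma_1^2},\frac1{2\sigma_2^2}\Big),\qquad\nabla S=v,\qquad dv=J\,dq.$$
The components of $e$ lie in $W$ and have mean zero, so they are multiples of $k=(1,1,-1,-1)$. Write $J^{-1}e_y=k_y\,a$ with $a(q)\in\mathbb R^2$. By (7), $\Sigma=I^{-1}+aa^{\mathsf T}$, and hence
$$\rho=1+\frac{a_1^2}{2\sigma_1^2}+\frac{a_2^2}{2\sigma_2^2}.$$

For the label with $t_y=(1-q_1)/2$, we have $-I^{-1}s_y=(2q_1,0)$ and $k_y=1$. Thus
$$dl_y=(2q_1+a_1)\,dv_1+a_2\,dv_2.$$
This form integrates to zero around the boundary of $[0,M]^2$. Since $q_1=\partial_{v_1}\log(1+e^{v_1}+e^{v_2})$,
$$\oint q_1\,dv_1=\log\frac{(2+e^M)^2}{3(1+2e^M)}\ge M-\log6.$$

Let $1+\eta^2$, with $\eta\ge0$, be the maximum of $\rho$ on the square. Then $|a_i|\le\sqrt2\,\eta\,\sigma_i$ there. On a side where only $v_i$ varies, $dq_i=\sigma_i^2\,dv_i$, and so
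$$\int\sigma_i\,|dv_i|\le\int_0^1\frac{dq}{\sqrt{q(1-q)}}=\pi.$$
Summing over the four sides gives
$$2(M-\log6)\le\Big|\oint a_1\,dv_1+a_2\,dv_2\Big|\le4\sqrt2\,\pi\eta,$$
which is the claim. ∎

### A.8 Theorem 15

Suppose that such $\varphi$ and $g_y$ exist. By Example 11, after scaling and adding constants,
$$g_y(\varphi(q))=-\log\sum_{z\in y}q_z.$$
Define $\psi_z=\exp(-g_{\{z\}})$. These functions are positive and continuous on $\mathbb R^{c-1}$, and $\psi\circ\varphi$ is the identity. So $\varphi$ is injective, and its image is open by invariance of domain.

The image is also closed. If $\varphi(q^{(k)})\to v$, then $q^{(k)}\to\psi(v)$. The entries of this limit are positive and sum to one, so it lies in $\mathcal P^\circ$, and $v=\varphi(\psi(v))$. Hence $\varphi$ is onto $\mathbb R^{c-1}$.

Now consider
$$U_z=\{\psi_z>\tfrac12\}=\{g_{\{z\}}<\log2\}.$$
This set is nonempty, open and convex. Its complement $\{g_{\mathcal Z\setminus\{z\}}\le\log2\}$ is also nonempty and convex. By the separation theorem, $U_z$ is an open half-space.

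The sets $U_z$ are pairwise disjoint, because $\sum_z\psi_z=1$. Two disjoint half-spaces have opposite normals, so three half-spaces cannot be pairwise disjoint. This contradicts $c\ge3$. ∎
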